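\documentclass{article}
\usepackage{fullpage,microtype,booktabs,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\adv}{\mathcal{C}_{\mathsf{adv}}}
\newcommand{\cost}{\mathsf{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\Large Classification and Adversarial Examples in Trained Networks of Any Architecture: An Information-Theoretic Perspective}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Trained neural networks classify well and yet are fooled by very small perturbations, even on tasks that have a robust classifier. Narang, Muthukumar and Sahai attributed this to the estimation process and proved it for a one-dimensional Fourier model. We prove a law of this kind for every architecture. On data of effective dimension $\kappa$, a classifier can be robust at a large radius $r$ only if training has moved the distribution of its parameters by $\Omega(\kappa r^2)$ nats. Consequently, accurate networks produced by Langevin training at inverse temperature $\beta$ have adversarial examples within distance $O(\sqrt{1+\beta/\kappa})$ of most inputs, although the inputs have norm $\sqrt d$. This holds for every depth, width, bounded loss and training time. For deep ReLU networks on $k$ random clusters the law is sharp: accuracy sets in at $\beta\asymp k$ and robustness at $\beta\asymp kr^2$. We then remove all noise from training and find the exact adversarial radius of infinitely wide networks of any depth in the kernel regime. With $k=d^q$ clusters, $q>1/2$ and $2q\notin\mathbb Z$, it has order $d^{\dist(q,\mathbb Z)/2}$, and one perturbation direction is asymptotically optimal against all of these networks.
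\end{abstract}

\section{Introduction}

Overparameterized networks fit their training data and generalize, but their predictions can be reversed by perturbations far smaller than the input~\cite{goodfellow}. Most general theorems about this phenomenon say that robustness was never available. Either the data distribution is so concentrated that no robust classifier exists~\cite{gilmer,fawzi,mahloujifar}, or the model has too few parameters to express one~\cite{bs}.

Narang, Muthukumar and Sahai~\cite{nms} argued for a different explanation: a robust classifier lies in the model class, and training fails to select it. They proved this for minimum-norm interpolation of a constant label with Fourier features on a one-dimensional grid. Their example was a stand-in for neural networks, and it leaves a broad question. \emph{Does training itself keep networks brittle, however deep and wide they are, and by how much?} Later work answers this for two-layer networks, under near-orthogonality or similar structural assumptions (Section~\ref{sec:related}). Those proofs describe the learned function in some detail, which is not currently possible for general architectures.

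Our main theorem needs no description of the learned function. It measures how much information training has put into the parameters, and shows that robustness requires a great deal of it. Labels may be noiseless, the classes may be far apart, and the sample may be infinite.

\paragraph{Our contributions:} Inputs have norm $\sqrt d$, so a radius $r\ll\sqrt d$ is a vanishing relative perturbation.
\begin{enumerate}
\item \emph{A law for all architectures} (Theorem~\ref{thm:law}). Let $\cost$ be the relative entropy of the trained parameters with respect to their initialization. An accurate classifier is robust at radius $r$ on at most an $O((1+\cost/\kappa)/r^2)$ fraction of test points, in expectation. If the first layer is fully connected and Gaussian, this holds for \emph{every} data distribution on the sphere, with $\kappa$ its effective rank. For $k$ random clusters it holds for \emph{every} model, with $\kappa=k$. It applies to Langevin dynamics run for any time, to noisy SGD, and to gradient flow.
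\item \emph{Sharpness for deep ReLU networks} (Theorem~\ref{thm:deep}). On polynomially many clusters, these networks can be robust at radius $\Omega(\sqrt d)$. A random interpolating network generalizes but is brittle beyond radius $\sqrt{\log d}$. Gibbs sampling with the adversarial loss reaches radius $r$ when $\beta\gg kr^2$, and no model or bounded loss reaches it when $\beta\ll kr^2$.
\item \emph{The exact radius without noise} (Theorem~\ref{thm:ntk}). For minimum-norm interpolation with the neural tangent kernel of any depth, the adversarial risk jumps from $0$ to $1$ at an explicit radius. As the number of clusters grows past $\sqrt d$, this radius oscillates between the orders $1$ and $d^{1/4}$. The optimal attack direction does not depend on the kernel, so adversarial examples transfer between architectures.
\end{enumerate}
One important case remains open: noise-free training of \emph{deep} networks outside the kernel regime. For smooth networks Theorem~\ref{thm:law} applies and we give a formula for $\cost$, but we bound that formula only for linear models and two-layer networks.

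\paragraph{Mechanism for results: The price of a margin.}
Take two points $\pm\mu$ with labels $\pm1$, and a linear classifier with weights $\theta\sim\mathcal N(0,I_d)$. Shifting $\theta$ by $a\mu/\sqrt d$ costs $a^2/2$ nats. Already at $a=3$ the classifier is almost always right. Its boundary, however, lies at distance only about $a$ from the data, because the other $d-1$ coordinates are still random.

To extend this to an arbitrary network, we study the signed distance to its decision boundary. This function is Lipschitz however irregular the network is. An untrained network does not know where the data lie, so its signed distance is nearly constant across the data. A robust network must make it exceed $r$ on one class and fall below $-r$ on the other. At initialization that event has probability $e^{-\Omega(\kappa r^2)}$, and training has to pay for it.

When training has no noise, the other clusters take over the role of the noise. Their contributions add up to a faint polynomial, the counterpart of the contamination by aliases in~\cite{nms}. It is too small to cause test errors, but its gradient gives the adversary a direction.

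\section{Related work}\label{sec:related}

\paragraph{Generalization:}
Relative entropy to a prior is the complexity measure of PAC-Bayes theory~\cite{catoni}, and it has been used to explain why random interpolating networks generalize~\cite{valle}. The three general estimates of it in Lemma~\ref{lem:cost} are known. The time-independent bound for Markov dynamics is due to Harel et al.~\cite{harel}. The bound for noisy iterations follows~\cite{pensia,mou}, and the Jacobian formula for deterministic training appears in~\cite{duvenaud,clerico}. We use the same quantity to bound adversarial risk from below. Section~\ref{sec:ntk} builds on the decomposition of kernel matrices by Ghorbani et al.~\cite{gmmm}. The oscillation found there mirrors the multiple descent of regression risk~\cite{lrz}.

\paragraph{Adversarial examples:}
The law of robustness of Bubeck and Sellke~\cite{bs} combines concentration with a union bound to show that smooth interpolation needs many parameters. Shmalo~\cite{shmalo} removes the weight bound for two-layer piecewise-linear networks. Von Berg et al.~\cite{vonberg} treat finite classes of classifiers through the signed distance. Our proof has the same outline, with a change of measure in place of the union bound. The conclusion is of a different kind: those laws become vacuous as the model grows, whereas ours does not involve its size. For private learning of halfspaces, a related cost of robustness was shown by Ghazi et al.~\cite{ghazi}.

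\emph{Untrained} deep networks are known to have adversarial examples~\cite{ds,bbc,mw}. Daniely~\cite{daniely} proves this using concentration on the rotation group, an idea that we borrow. For \emph{trained} networks, the closest results concern two layers. Wang et al.~\cite{wang} treat weights near initialization, and Melamed et al.~\cite{melamed} treat data in a subspace. Vardi et al.~\cite{vys}, Frei et al.~\cite{frei} and Li et al.~\cite{li} obtain perturbations of size $O(\sqrt{d/k})$ for $k$ nearly orthogonal points or clusters, which for random centers means $k\lesssim\sqrt d$. These three papers cover noise-free feature learning at late times, so ours does not subsume them. Theorem~\ref{thm:ntk} starts where their range of $k$ ends, and shows that in the kernel regime the rate $\sqrt{d/k}$ is the first branch of an oscillating curve.

Sensitivity and adversarial regression risk have been analyzed for random-feature and tangent-kernel models~\cite{hj,bombari,hou}. Transfer of attacks between kernels and networks was studied empirically in~\cite{tk}.

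\section{Setup}

\paragraph{Data and model:}
Inputs lie on $\Sph=\{x\in\R^d:\|x\|=\sqrt d\}$, with $d\ge3$, and labels lie in $\{-1,+1\}$. A \emph{model} is any continuous map $(\theta,x)\mapsto f_\theta(x)$ from $\R^B\times\Sph$ to $\R$. It predicts $\sgn f_\theta(x)$, where $\sgn\,0=+1$. The model and an initial distribution $\nu_0$ of its parameters are fixed before any data are drawn.

\begin{definition}[Cluster ensemble$(k,\tau)$]\label{def:cluster}
Let $\tau\in(0,1]$. Draw centers $\mu_1,\dots,\mu_k$ uniformly from $\Sph$ and labels $y_1,\dots,y_k$ uniformly from $\{\pm1\}$, all independently. Given these, an example is
\[
(X,Y)=\big(\tau\mu_I+\sqrt{1-\tau^2}\,\xi,\ y_I\big),
\]
where $I$ is uniform on $[k]$ and $\xi$ is uniform on $\Sph\cap\mu_I^\perp$.
\end{definition}

Once the ensemble is drawn, $Y$ is almost surely a function of $X$. We work in either of two settings, each with its own \emph{effective dimension} $\kappa\geq1$.
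\begin{description}
\item[(A) Any data.] The distribution of $(X,Y)$ is arbitrary and fixed, and $\kappa=d/\|\E XX^\top\|$. Under $\nu_0$, the functions $f_\theta$ and $f_\theta\circ U$ have the same law for each rotation $U$. This holds whenever the input enters the model only through a matrix with i.i.d.\ centered Gaussian entries, independent of the other parameters.
\item[(B) Any model.] The distribution is drawn from the cluster ensemble, and $\kappa=k$, which may far exceed $d$. The model and $\nu_0$ are unrestricted.
\end{description}

\begin{definition}[Information cost]
Let $\nu$ be the conditional law of the trained parameters, given the data distribution and the training sample. The information cost of training is $\cost=\E\,\KL(\nu\|\nu_0)$.
\end{definition}

\paragraph{Test evaluation:}
With probabilities taken over a test example, the classification and adversarial risks are
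\begin{align*}
\cl(f)&=\Prob[\sgn f(X)\ne Y],\\
\adv(f,r)&=\Prob[\exists z\in\Sph:\ \|z-X\|\le r,\ \sgn f(z)\ne Y].
\end{align*}
The best constant classifier has risk $\pi=\min_y\Prob[Y=y]$. Matrix norms are operator norms unless marked otherwise. We write $a\ll b$ when $a/b\to0$ as $d\to\infty$, and limits of risks are in probability.

\section{Adversarial Risk vs Classification Risk in Arbitrary Models}

The argument has three steps.
\begin{enumerate}
\item An accurate and robust classifier has a signed distance of large variance.
\item Such variance is exponentially unlikely at initialization.
\item Training can make an unlikely event typical only by paying for it in information.
\end{enumerate}

\subsection{Ingredients of the analysis}

Define the signed distance
\[
\delta_f(x)=\dist(x,\{f<0\})-\dist(x,\{f\ge0\}),
\]
with $\delta_f=0$ if $\sgn f$ is constant. It is $2$-Lipschitz on $\Sph$. Let $\bar\delta_f$ be its average under the uniform measure on $\Sph$, and put
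\[
V(f)=\big(\E_X(\delta_f(X)-\bar\delta_f)^2\big)^{1/2}.
\]
The following three lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[From margins to variance]\label{lem:var}
For every continuous $f$ and every $r>0$,
\[
(\pi-\cl(f))_+\,(1-\adv(f,r))\le V(f)^2/r^2 .
\]
\end{lemma}

\begin{lemma}[Variance at initialization]\label{lem:init}
In setting (A) or (B), let $\theta\sim\nu_0$ be independent of the data distribution. Then $\E\exp\big(\kappa\,(V(f_\theta)-3)_+^2/576\big)\le2$.
\end{lemma}

For the rest of the section take $\nu_0=\mathcal N(0,I_B)$, absorbing any layerwise scaling into the model. Let $L(\theta)\ge0$ be a training loss, which may depend on the data in any way. Its Gibbs distribution is $\nu_\beta\propto e^{-\beta L}\nu_0$.

\begin{definition}[Thermal training]
Thermal training at inverse temperature $\beta$ draws $\theta_0\sim\nu_0$ and applies any finite sequence of Markov kernels. The $j$th kernel preserves $\nu_{\beta_j}$, where $0<\beta_1\le\beta_2\le\dots\le\beta$.
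\end{definition}

The main example, for smooth $L$, is Langevin dynamics with weight decay,
\[
d\theta_t=-\nabla L(\theta_t)\,dt-\beta^{-1}\theta_t\,dt+\sqrt{2/\beta}\,dW_t,
\]
stopped at any fixed time. Metropolis chains, simulated annealing and exact sampling from $\nu_\beta$ are also included, and they need no smoothness.

\begin{lemma}[Information cost of training]\label{lem:cost}
Let $\theta_0\sim\nu_0$.
\begin{enumerate}
\item[(i)] Thermal training has $\cost\le\beta\,\E L(\theta_0)$.
\item[(ii)] Let $\theta_{j+1}=\sqrt{1-\sigma_j^2}\,\theta_j-u_j+\sigma_j\xi_j$, with fixed $\sigma_j\in(0,1]$ and fresh standard Gaussian $\xi_j$. The update $u_j$ may be any function of the data, the past iterates and independent randomness. Then $\cost\le\sum_j\E\|u_j\|^2/(2\sigma_j^2)$.
\item[(iii)] For $L\in C^2$, the gradient flow $\dot\theta=-\nabla L(\theta)$ at time $t$ has
\[
\cost=\E\int_0^t\big(\Delta L(\theta_s)-\ip{\theta_s}{\nabla L(\theta_s)}\big)\,ds .
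\]
\end{enumerate}
In (iii), let $L$ be the average logistic loss on any sample. Then $\cost\le t$ for every linear model $\ip{\theta}{\phi(x)}$ with $\|\phi\|\le1$. For the network $m^{-1/2}\sum_{j\le m}a_j\tanh(\ip{w_j}{x}/\sqrt d)$, with both layers trained, $\cost\le C(t+t^2)$ with $C$ independent of $m$, $d$ and the sample.
\end{lemma}

\subsection{Bounds on classification and adversarial risk}

\begin{theorem}[Robustness costs information]\label{thm:law}
There is an absolute constant $C$ such that, in setting (A) or (B), every training procedure and every $r>0$ satisfy
\begin{equation}\label{eq:law}
\E\Big[(\pi-\cl(f_\theta))_+\,\big(1-\adv(f_\theta,r)\big)\Big]\le\frac{C}{r^2}\Big(1+\frac{\cost}{\kappa}\Big).
\end{equation}
\end{theorem}

The first factor on the left is the advantage over a constant classifier, and the second is the robust accuracy. Beyond radius $\sqrt{1+\cost/\kappa}$, one of them must be small.

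\begin{corollary}[Temperature limits robustness]\label{cor:temp}
In setting (A) or (B), consider thermal training with $\E L(\theta_0)=O(1)$, and let $r^2\gg1+\beta/\kappa$. Then $\adv(f_\theta,r)\ge\pi-o_P(1)$. If moreover $\cl(f_\theta)\to0$ and $\pi$ stays bounded away from zero, then $\adv(f_\theta,r)\to1$.
\end{corollary}

The corollary does not involve the number of parameters, the number of samples or the training time. It covers adversarial training, since the loss is arbitrary. It also covers intrinsically one-dimensional data, such as a circle embedded in $\Sph$. Parts (ii) and (iii) of Lemma~\ref{lem:cost} give the corresponding statements for other optimizers. For example, on any data distribution and at any width, an accurate two-layer $\tanh$ network produced by gradient flow at time $t$ is brittle at every radius $r\gg1+t$.

We next show that deep networks generalize in this regime and that the law is sharp. A ReLU network with $H\ge1$ hidden layers of width $m$ is
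\begin{gather*}
h^1=\relu(W^1x/\sqrt d+b^1),\qquad h^{l+1}=\relu(W^{l+1}h^l/\sqrt m+b^{l+1}),\\
f_\theta(x)=\ip{a}{\phi(x)},\qquad \phi(x)=(h^H/\sqrt m,\,1).
\end{gather*}
The vector $\theta$ collects the weights and biases of all layers.

\begin{theorem}[Deep ReLU networks]\label{thm:deep}
Fix $H\ge1$, $\tau\in(0,1]$ and $q>0$. Draw $n$ training examples from the cluster ensemble with $k=\lfloor d^q\rfloor$. There is $c_0=c_0(\tau,q)>0$ such that the following hold whenever the width $m=m(d)$ grows sufficiently fast.
\begin{enumerate}
\item[(a)] Some network in the class has $\adv(f_\theta,c_0\sqrt d)\to0$.
\item[(b)] Let $k\log d\ll n\le d^{O(1)}$, and draw $\theta$ from $\nu_0$ conditioned on zero training error. Then $\cl(f_\theta)\to0$, and $\adv(f_\theta,r)\to1$ whenever $r\gg\sqrt{\log d}$.
\item[(c)] Let $0\le r\le c_0\sqrt d$, and let $L$ be the empirical adversarial risk at radius $r$. If $k(1+r^2)\ll\beta\ll n$ and $\theta\sim\nu_\beta$, then $\adv(f_\theta,r)\to0$.
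\end{enumerate}
\end{theorem}

These results are proved in Appendix~\ref{app:risk}. Two cases of part (c) deserve comment.
\begin{enumerate}
\item At $r=0$, it says that any $\beta\gg k$ suffices to generalize, given enough samples. If $\beta/k$ grows slowly, Corollary~\ref{cor:temp} then produces adversarial examples at a slowly growing radius, while (a) shows that radius $c_0\sqrt d$ was available.
\item For $1\ll r\le c_0\sqrt d$, it matches Corollary~\ref{cor:temp}. The threshold for robustness is $\beta\asymp kr^2$, with no logarithmic gap. Resisting a constant relative perturbation therefore requires training $d$ times colder than accuracy does.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Wide ReLU networks of any fixed depth on $k=d^q$ clusters. Inputs have norm $\sqrt d$. The last row assumes $q>1/2$ and $2q\notin\mathbb Z$.}
\vskip 0.1in
\begin{tabular}{lcc}
\toprule
Estimator & Classification risk & Adversarial radius\\
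\midrule
Best network in the class & $0$ & $\Theta(\sqrt d)$\\
Gibbs sample for the training error, $k\ll\beta\ll n$ & $0$ & $O(\sqrt{\beta/k})$\\
Random interpolator & $0$ & $O(\sqrt{\log d})$\\
Minimum-norm NTK interpolator & $0$ & $\Theta(d^{\dist(q,\mathbb Z)/2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Neural-Tangent-Kernel (NTK) Model}\label{sec:ntk}

Theorem~\ref{thm:law} suggests removing every source of randomness from training. No architecture-free obstruction can survive this, because the nearest-center rule is deterministic and robust. We now show that standard wide networks remain brittle all the same. We use the estimator studied in~\cite{nms}.

\begin{definition}[Minimum-norm interpolator]
Let $\psi(u)=\sum_{j\ge0}c_ju^j$, where all $c_j>0$ and $\psi(1)<\infty$. In the reproducing kernel Hilbert space of $\psi(\ip{x}{x'}/d)$, let $\widehat f$ be the function of least norm with $\widehat f(\mu_i)=y_i$ for all $i$.
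\end{definition}

This class of kernels includes the Gaussian kernel and the tangent kernel of the ReLU network above, at every depth (see Appendix~\ref{app:deep}). For the tangent kernel, $\widehat f$ is the infinite-width limit of gradient flow on the squared loss, with the initial output set to zero~\cite{jacot}. When $\tau=1$, the training set is the whole population.

Let $Q_j$ be the degree-$j$ Gegenbauer polynomial for the sphere in $\R^d$, normalized by $Q_j(1)=1$.

\begin{theorem}[Exact radius and transfer]\label{thm:ntk}
Fix $\psi$, $\tau\in(0,1]$ and $q>1/2$ with $2q\notin\mathbb Z$, and let $k=\lfloor d^q\rfloor$. Let $s$ be the integer nearest to $q$. Put $\psi_>(u)=\sum_{j>q}c_ju^j$, $\gamma=\psi_>(\tau)/\psi_>(1)$, and
\[
r_*=\begin{cases}
\displaystyle\gamma\sqrt{\frac{(s-1)!\,k}{d^{s}}}, & s<q,\\[3mm]
\displaystyle\frac{\psi_>(\tau)}{c_s}\sqrt{\frac{d^{s}}{s\cdot s!\,k}}, & s>q.
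\end{cases}
\]
Then the following hold in the cluster ensemble.
\begin{enumerate}
\item $\cl(\widehat f)\to0$. For fixed $a>0$, the risk $\adv(\widehat f,ar_*)$ tends to $0$ if $a<1$ and to $1$ if $a>1$.
\item Let $v$ be the unit vector along the spherical gradient, at the test point $X$, of
\[
z\mapsto-Y\sum_{i\ne I}y_i\,Q_s(\ip{\mu_i}{z}/d).
\]
For fixed $a>0$, let $z$ lie at distance $ar_*$ from $X$ along the great circle with direction $v$. Then $Y\widehat f(z)\to\gamma(1-a)$ in probability.
\end{enumerate}
\end{theorem}

The radius has order $d^{|q-s|/2}$, which is always below $d^{1/4}$. The direction $v$ does not involve $\psi$, and changing $\psi$ changes $r_*$ only by a constant factor. Hence one perturbation, computed from the data alone, fools any fixed finite collection of these models at once.

The proof, in Appendix~\ref{app:ntk}, splits $\widehat f$ near a test point into the signal from its own cluster, which has height $\gamma$, and the contamination from the others. In degrees $j<q$, the contamination is essentially a least-squares fit to the labels and has energy of order $d^j/k$. In degrees $j>q$, it is the leakage from $k$ localized spikes and has energy of order $k/d^j$. The degree nearest to $q$ dominates. The contamination is linear on the relevant scale, so its gradient determines the radius exactly.

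\appendix

\section{Margins and information cost}\label{app:lemmas}

The distances to $\{f_\theta<0\}$ and $\{f_\theta\ge0\}$ are semicontinuous in $(\theta,x)$, so $\delta_{f_\theta}(x)$ is jointly measurable.

\subsection{Proof of Lemma~\ref{lem:var}}

If $\sgn f$ is constant, then $\cl(f)\ge\pi$ and there is nothing to prove. Otherwise, each label is predicted with probability at least $b=(\pi-\cl(f))_+$. Let $X'$ be an independent copy of $X$. When the predictions at $X$ and $X'$ differ, $\delta_f(X)\delta_f(X')\le0$. Therefore
\begin{align*}
2V(f)^2&\ge\E(\delta_f(X)-\delta_f(X'))^2\\
&\ge\E\big[(\delta_f(X)^2+\delta_f(X')^2)\,\mathbb I[\sgn f(X)\ne\sgn f(X')]\big]\ \ge\ 2b\,\E\,\delta_f(X)^2 .
\end{align*}
A point with no adversarial example within distance $r$ has $|\delta_f(X)|\ge r$. Hence $\E\,\delta_f(X)^2\ge r^2(1-\adv(f,r))$. \qed

\subsection{Proof of Lemma~\ref{lem:init}}

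We use concentration on products of rotation groups~\cite[Theorem 5.17]{meckes}. Let $U=(U_1,\dots,U_k)$ consist of independent Haar elements of $SO(d)$, and let $\Phi$ be $\lambda$-Lipschitz for the metric $(\sum_i\|U_i-U_i'\|_F^2)^{1/2}$. Then for $u>0$,
\begin{equation}\label{eq:so}
\Prob[\Phi(U)\ge\E\Phi(U)+u]\le\exp\big(-(d-2)u^2/(24\lambda^2)\big).
\end{equation}

In setting (A), take $k=1$ and $Z=X$. In setting (B), let $Z$ be drawn from a single cluster with a fixed center. Define
\[
\Phi_f(U)=\Big(\frac1k\sum_{i=1}^k\E_Z\big(\delta_f(U_iZ)-\bar\delta_f\big)^2\Big)^{1/2}.
\]
If $U$ is independent of $\theta\sim\nu_0$, then $\Phi_{f_\theta}(U)$ has the law of $V(f_\theta)$. In (A), this is because $\Phi_f(U)=V(f\circ U_1)$. In (B), it is because the laws of the $U_iZ$ are $k$ clusters with independent uniform centers.

Fix $f$. In both settings $\|\E ZZ^\top\|/k\le d/\kappa$. The triangle inequality in $L^2$ gives
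\[
|\Phi_f(U)-\Phi_f(U')|^2\le\frac4k\sum_i\E\|(U_i-U_i')Z\|^2\le\frac{4d}{\kappa}\sum_i\|U_i-U_i'\|_F^2 .
\]
Each $U_iZ$ is uniform on $\Sph$. The Poincar\'e inequality on $\Sph$ has constant $d/(d-1)$, so $\E\Phi_f^2\le4d/(d-1)\le6$. By~\eqref{eq:so} and $d\ge3$,
\[
\Prob[\Phi_f\ge3+u]\le e^{-\kappa u^2/288}.
\]
Thus $\kappa(\Phi_f-3)_+^2/288$ is stochastically dominated by a standard exponential variable $T$. Since $\E e^{T/2}=2$, averaging over $\theta$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}

We condition on the data, and average over them at the end.

\paragraph{Part (i).} For a distribution $\nu$, the free energy is
\begin{equation}\label{eq:free}
\mathcal F_\beta(\nu):=\E_\nu L+\beta^{-1}\KL(\nu\|\nu_0)=\beta^{-1}\big(\KL(\nu\|\nu_\beta)-\log\E_{\nu_0}e^{-\beta L}\big).
\end{equation}
By the second expression and data processing, a kernel that preserves $\nu_\beta$ cannot increase $\mathcal F_\beta$. By the first expression, raising $\beta$ cannot increase it either. Its initial value is $\E_{\nu_0}L$. Since $L\ge0$, the final law satisfies $\KL(\nu\|\nu_0)\le\beta\,\E_{\nu_0}L$.

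\paragraph{Part (ii).} The iteration with all $u_j=0$ has law $\nu_0$ at every step. Given the past, its Gaussian transition differs from the true one by relative entropy $\|u_j\|^2/(2\sigma_j^2)$. Apply the chain rule to the trajectories, including the auxiliary randomness, and then apply data processing.

\paragraph{Part (iii).} By Cauchy--Schwarz,
\begin{equation}\label{eq:path}
\|\theta_t-\theta_0\|^2\le t\int_0^t\|\nabla L(\theta_s)\|^2ds\le tL(\theta_0),
\end{equation}
so the flow exists for all $t\ge0$. The map $\theta_0\mapsto\theta_t$ is injective and $C^1$. By Liouville's formula, its Jacobian determinant is $\exp(-\int_0^t\Delta L(\theta_s)ds)$. Writing $\mathcal A=\Delta-\ip{\theta}{\nabla}$, we get
\[
\log\frac{d\nu}{d\nu_0}(\theta_t)=\int_0^t\Delta L(\theta_s)\,ds+\frac{\|\theta_t\|^2-\|\theta_0\|^2}{2}=\int_0^t\mathcal AL(\theta_s)\,ds .
\]
Taking expectations gives the formula.

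For the logistic loss $\ell(u)=\log(1+e^{-u})$ we have $|\ell'|\le1$, $0\le\ell''\le1/4$, and
\[
\mathcal A[\ell(yf)]=\ell''(yf)\,\|\nabla_\theta f\|^2+\ell'(yf)\,y\,\mathcal Af .
\]
A linear model has $\mathcal Af=-f$. The right side is then at most $1/4+\sup_u u/(1+e^u)<1$, so $\cost\le t$.

For the two-layer network write $\sigma=\tanh$. Then $\|\nabla_\theta f\|^2\le1+\|a\|^2/m$. Also, $\mathcal Af$ is the same network with activation $\sigma''(z)-z\sigma'(z)-\sigma(z)$, which is bounded and Lipschitz. With $a_0$ the initial output weights, this gives $\E|\mathcal Af(\theta_0)|\le C$ and
\[
|\mathcal Af(\theta_s)-\mathcal Af(\theta_0)|\le C(1+\|a_0\|/\sqrt m)\,\|\theta_s-\theta_0\|.
\]
Since $\E L(\theta_0)\le2$, \eqref{eq:path} gives $\E\|\theta_s-\theta_0\|^2\le2s$. Hence $\E|\mathcal AL(\theta_s)|\le C(1+s)$, and we integrate over $s$. \qed

\section{Risk calculations}\label{app:risk}

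\subsection{Proofs of Theorem~\ref{thm:law} and Corollary~\ref{cor:temp}}

Compare the joint law of the data and the trained $\theta$ with the law in which $\theta\sim\nu_0$ is independent of the data. Their relative entropy is $\cost$. The Donsker--Varadhan inequality and Lemma~\ref{lem:init} give
\[
\frac{\kappa}{576}\,\E(V(f_\theta)-3)_+^2\le\cost+\log2 .
\]
Since $V^2\le18+2(V-3)_+^2$ and $\kappa\ge1$, we obtain $\E V(f_\theta)^2\le C(1+\cost/\kappa)$. Lemma~\ref{lem:var} now gives~\eqref{eq:law}.

Under the assumptions of the corollary, Lemma~\ref{lem:cost}(i) shows that the right side of~\eqref{eq:law} tends to zero. So for each $\varepsilon>0$, with probability tending to one, either $\cl\ge\pi-\varepsilon$ or $\adv\ge1-\varepsilon$. Both claims follow, because $\adv\ge\cl$. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

Constants in this proof may depend on $H$, $\tau$ and $q$.

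\paragraph{Two robust functions.} Put $u_i(z)=\ip{\mu_i}{z}/d$, and fix an integer $p>2q$. With probability tending to one, $\max_{i\ne i'}|u_i(\mu_{i'})|\le C\sqrt{\log d/d}$. Call such centers \emph{good}. For good centers and large $d$, Gershgorin's theorem gives
\[
\big\|\big(u_i(\mu_{i'})^j\big)_{i,i'}\big\|\le2\qquad\text{for all }j\ge p.
\]
For $j=p$, this is the Gram matrix of the unit vectors $(\mu_i/\sqrt d)^{\otimes p}$. Hence $\sum_iu_i(z)^{2p}\le2$ for all $z\in\Sph$. Define
\[
g(z)=\sum_iy_iu_i(z)^{2p+1},\qquad \gamma_0=\tfrac12(\tau/2)^{2p+1},\qquad c_0=\gamma_0/4 .
\]

Call an example \emph{typical} if $|u_i(X)|\le c_0$ for all $i\ne I$. Over the ensemble and the example, this fails with probability at most $2ke^{-c_0^2d/2}$. If $X$ is typical and $\|z-X\|\le c_0\sqrt d$, then $u_I(z)>\tau/2$, while $|u_i(z)|\le2c_0<\tau/2$ for $i\ne I$. It follows that
\begin{equation}\label{eq:g}
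Yg(z)\ge2\gamma_0-2c_0\cdot2=\gamma_0 .
\end{equation}
At the same points, $\sum_iy_i\relu(u_i(z)-\tau/2)$ is nonzero and has sign $Y$. This is a network with one hidden layer, and further layers can pass its value on through $w=\relu(w)-\relu(-w)$. This proves (a).

\paragraph{The kernel.} Fix $d$ and let $m\to\infty$. By the law of large numbers, applied layer by layer, $\ip{\phi(x)}{\phi(x')}$ converges in probability under $\nu_0$ to $\psi_H(\ip{x}{x'}/d)$, where
\[
\psi_0(u)=1+u,\qquad \psi_l(u)=1+\psi_{l-1}(1)\,A\big(\psi_{l-1}(u)/\psi_{l-1}(1)\big).
\]
Here $A(\rho)=\E[\relu(\zeta)\relu(\zeta')]$ for standard Gaussians with correlation $\rho$. The Taylor coefficients of $A$ are the squared Hermite coefficients of $\relu$. They are nonnegative and summable, and infinitely many are positive. By induction, $\psi_{l-1}$ has nonnegative coefficients with positive constant and linear terms, so every coefficient of $\psi_l$ is positive for $l\ge1$.

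The tangent kernel is $\psi_H$ plus products of the series $\psi_l$ and $A'(\psi_l/\psi_l(1))$~\cite{jacot}. These series have nonnegative summable coefficients, so the tangent kernel meets the assumptions of Section~\ref{sec:ntk}.

\paragraph{A comparison distribution.} Fix good centers and their labels. The coefficient of $u^{2p+1}$ in $\psi_H$ is a positive constant. By the Gram bound, $g$ therefore has squared norm at most $Ck$ in the Hilbert space of $\psi_H$. Choose a finite combination $\sum_l\omega_l\psi_H(\ip{z_l}{\cdot}/d)$ that has squared norm at most $Ck$ and is uniformly within $\gamma_0/4$ of $g$. Put $a_*=\sum_l\omega_l\phi(z_l)$.

As $m\to\infty$, all hidden weight matrices have norm at most $3\sqrt m$ with probability tending to one. Then $\phi$ is $(3^H/\sqrt d)$-Lipschitz, so the convergence of the kernel is uniform on $\Sph\times\Sph$. With probability tending to one over the hidden layers, we thus have this Lipschitz bound together with
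\begin{equation}\label{eq:event}
\sup_x\|\phi(x)\|\le C,\qquad\|a_*\|^2\le Ck,\qquad\sup_x|\ip{a_*}{\phi(x)}-g(x)|\le\gamma_0/2 .
\end{equation}
Outside this event, set $a_*=0$.

For $M>0$, let $\nu^M$ draw the hidden layers as $\nu_0$ does and then set $a=Ma_*+\zeta$, with $\zeta$ standard Gaussian. Then $\KL(\nu^M\|\nu_0)\le CM^2k$. On the event above, \eqref{eq:g} gives, for typical $X$ and $\|z-X\|\le c_0\sqrt d$,
\begin{equation}\label{eq:margin}
Yf_\theta(z)\ge M\gamma_0/2-|\ip{\zeta}{\phi(z)}|.
\end{equation}

\paragraph{Part (c).} Compare $\ip{\zeta}{\phi(z)}$ with the linear process $3^H\ip{\zeta'}{z}/\sqrt d$, where $\zeta'\sim\mathcal N(0,I_d)$. The Sudakov--Fernique inequality gives
\[
\E_\zeta\sup_{\|z-X\|\le r}|\ip{\zeta}{\phi(z)}|\le C(1+r).
\]
By~\eqref{eq:margin} and Markov's inequality,
\[
\limsup_{m\to\infty}\E_{\nu^M}\adv(f_\theta,r)\le\Prob[X\text{ is not typical}]+C(1+r)/M .
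\]
For fixed $\theta$, the loss $L(\theta)$ is an average of $n$ independent Bernoulli variables with mean $\adv(f_\theta,r)$. Taking expectations over the sample, Hoeffding's lemma and Donsker--Varadhan give
\[
\E\,\E_{\nu_\beta}\adv(f_\theta,r)\le\E\,\mathcal F_\beta(\nu_\beta)+\beta/(8n).
\]
By~\eqref{eq:free}, $\mathcal F_\beta(\nu_\beta)\le\mathcal F_\beta(\nu^M)$. Since $\nu^M$ does not depend on the sample,
\[
\limsup_{m\to\infty}\E\,\E_{\nu_\beta}\adv(f_\theta,r)\le\Prob[X\text{ is not typical}]+\frac{C(1+r)}{M}+\frac{CM^2k}{\beta}+\frac{\beta}{8n}.
\]
Choose $1+r\ll M\ll\sqrt{\beta/k}$. Risks are bounded, so Fatou's lemma lets us average over the ensemble. The resulting bound tends to zero as $d\to\infty$.

\paragraph{Part (b).} Let $L$ be the training error. With probability tending to one, the centers are good and all $n$ training points are typical. Take $M=C\sqrt{\log n}$ with $C$ large. By~\eqref{eq:margin} and a Gaussian union bound, $\nu^M(L=0)\ge1/2$ for large $m$. Data processing gives
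\[
\nu^M(L=0)\log\frac1{\nu_0(L=0)}\le\KL(\nu^M\|\nu_0)+\log2 .
\]
Hence, for a suitable $K_0=Ck\log n$ and fast enough growth of $m$, the event $\mathcal E=\{\nu_0(L=0)\ge e^{-K_0}\}$ has probability tending to one.

For each $\varepsilon>0$, the random interpolator satisfies
\[
\Prob[\mathcal E,\ \cl(f_\theta)\ge\varepsilon]\le e^{K_0}\,\E\,\nu_0(L=0,\ \cl\ge\varepsilon)\le e^{K_0-\varepsilon n}\to0 .
\]
So it generalizes. Now modify the procedure to output a draw from $\nu_0$ when $\mathcal E$ fails. This changes the output with probability $o(1)$, and the modified procedure has $\cost\le K_0=O(k\log d)$. Since $\pi\to1/2$, Theorem~\ref{thm:law} gives $\adv(f_\theta,r)\to1$ when $r^2\gg\log d$. \qed

\section{Proof of Theorem~\ref{thm:ntk}}\label{app:ntk}

Rescale all points to the unit sphere, and let $\|\cdot\|_2$ denote the $L^2$ norm for the uniform probability measure. By symmetry, assume that the test point belongs to cluster $1$. Then each of $X$ and $\mu_1$ is uniform and independent of the other clusters. Sums over $i$, the label vector $y$ and all Gram matrices below involve only the indices $i\ge2$. Constants may depend on $q$, $\tau$, $\psi$ and $a$.

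\paragraph{Spherical harmonics.} Put $\ell=\lfloor q\rfloor$ and $\bar c=\psi_>(1)$. Let $Z_j(x)\in\R^{N_j}$ list an orthonormal basis of the harmonics of degree $j$. The dimensions $N_j$ increase with $j$, and
\[
\ip{Z_j(x)}{Z_j(x')}=N_jQ_j(\ip{x}{x'}).
\]
For fixed $j$, we have $N_j\sim d^j/j!$ and $Q_j(u)\to u^j$ coefficientwise. Each monomial is a convex combination of Gegenbauer polynomials. Hence $\psi=\sum_jb_jQ_j$ with $b_j\ge0$ and $\sum_jb_j=\psi(1)$, and dominated convergence gives $b_j\to c_j$.

Let $Z(x)\in\R^N$ stack $Z_0(x),\dots,Z_\ell(x)$, so that $\|Z(x)\|^2=N=O(d^\ell)$. Let $Z$ be the matrix with rows $Z(\mu_i)$, and put $W_j=(Q_j(\ip{\mu_i}{\mu_{i'}}))_{i,i'}$. For $k\asymp d^q$ with $\ell<q<\ell+1$, it is proved in~\cite{gmmm} that, in probability,
\begin{equation}\label{eq:gmmm}
\|Z^\top Z/k-I\|\to0,\qquad\|W_j-I\|\to0\quad\text{for each fixed }j>\ell .
\end{equation}

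Fix an integer $J\ge4q$. By orthogonality of the $Q_j$,
\[
\E\Big\|\sum_{j>J}b_j(W_j-I)\Big\|_F^2\le\psi(1)^2k^2/N_{J+1}\to0.
\]
The kernel matrix is therefore
\[
G=Z\Lambda Z^\top+R,\qquad\|R-\bar cI\|\to0,
\]
where $R=\sum_{j>\ell}b_jW_j$ and $\Lambda$ is diagonal, equal to $b_j/N_j$ on the degree-$j$ block. We restrict to an event of probability $1-o(1)$, depending only on $\mu_2,\dots,\mu_k$, on which these limits and those in~\eqref{eq:gmmm} for $j\le J$ hold at a deterministic rate. In particular $\|G^{-1}\|=O(1)$.

\paragraph{Size of the contamination.} The interpolator of clusters $2,\dots,k$ is
\[
F=\sum_i\alpha_i\psi(\ip{\mu_i}{\cdot}),\qquad\alpha=G^{-1}y.
\]
Its part of degree at most $\ell$ is $\ip{Ty}{Z(\cdot)}$, where
\[
T=\Lambda Z^\top G^{-1}=(\Lambda^{-1}+Z^\top R^{-1}Z)^{-1}Z^\top R^{-1}.
\]
Since $\|\Lambda^{-1}\|=O(d^\ell)=o(k)$, \eqref{eq:gmmm} gives $\|T-Z^\top/k\|=o(k^{-1/2})$. Moreover $G^{-1}=R^{-1}(I-ZT)$, and $ZT$ has bounded norm and rank at most $N=o(k)$. Thus $\|G^{-1}-I/\bar c\|_F^2=o(k)$. Averaging over the signs $y$ gives $\|\alpha-y/\bar c\|^2=o_P(k)$.

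Let $A_j=\sum_iy_iQ_j(\ip{\mu_i}{\cdot})$. For any vector $w$,
\[
\Big\|\sum_iw_iQ_j(\ip{\mu_i}{\cdot})\Big\|_2^2=w^\top W_jw/N_j .
\]
Before restricting to our event, $y^\top W_jy$ has mean $k-1$ and variance at most $2k^2/N_j$. Hence $\|A_j\|_2^2=(1+o_P(1))k/N_j$ for $j\ge1$, and $\|A_0\|_2^2=O_P(k)$.

Write $F_j$ for the degree-$j$ part of $F$. For $j\le\ell$, the corresponding block of $T-Z^\top/k$ has squared Frobenius norm $o(N_j/k)$. For $j>\ell$, we use the estimate of $\alpha$. With errors measured in $L^2$, this gives
\begin{equation}\label{eq:Fj}
F_j=\begin{cases}
(N_j/k)A_j+o_P(\sqrt{N_j/k}),&j\le\ell,\\
(c_j/\bar c)A_j+o_P(\sqrt{k/N_j}),&\ell<j\le J .
\end{cases}
\end{equation}
In particular $\|F_j\|_2=O_P(d^{-|q-j|/2})$. The degree $s$ dominates, with $\|F_s\|_2=(1+o_P(1))\eta$, where
\[
\eta=\sqrt{N_s/k}\ \text{ if }s<q,\qquad\eta=(c_s/\bar c)\sqrt{k/N_s}\ \text{ if }s>q .
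\]
Since $0<|q-s|<1/2$, we have $d^{-1/4}\ll\eta\ll1$. We will only consider points within angle $O(\rho)$ of $X$, where
\[
\rho=\frac1{\eta\sqrt d}\ll d^{-1/4}.
\]

\paragraph{Reduction to a polynomial.} Put $P(z)=\sum_i\alpha_i\sum_{j\le J}c_j\ip{\mu_i}{z}^j$. The Gegenbauer coefficients of the truncated kernel also tend to $c_j$. So $P=\sum_{j\le J}(1+o(1))F_j$, with deterministic factors. By~\eqref{eq:Fj}, there is a deterministic $\lambda>0$ such that
\begin{equation}\label{eq:P}
\|P-\lambda A_s\|_2=o_P(\eta),\qquad\|\lambda A_s\|_2=(1+o_P(1))\eta .
\end{equation}

We have $\max_i|\ip{\mu_i}{X}|=O_P(\sqrt{\log d/d})$. With probability tending to one, every $z$ within angle $O(\rho)$ of $X$ therefore satisfies $\max_i|\ip{\mu_i}{z}|\le d^{-1/4}$. The same holds at $z=\mu_1$. Since $\|\alpha\|_1=O(k)$, at all these points
\begin{equation}\label{eq:trunc}
|F(z)-P(z)|=O(kd^{-(J+1)/4})=o(1).
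\end{equation}
Together with $\|P\|_2=o_P(1)$, this gives $F(X)=o_P(1)$ and $F(\mu_1)=o_P(1)$.

\paragraph{Local linearity.} For fixed $z$ and fixed centers, $P(z)$ is a linear form in $y$. We claim that its coefficient vector has norm $O(1)$, uniformly in $z$. For degrees $j\le\ell$, this follows from $\|T\|\sqrt N=o(1)$. For $\ell<j\le J$, it follows from $\|G^{-1}\|=O(1)$ and
\[
\sum_iQ_j(\ip{\mu_i}{z})^2\le\|W_j\|=O(1),
\]
which holds because $W_j$ is the Gram matrix of the unit vectors $Z_j(\mu_i)/\sqrt{N_j}$.

Take a geodesic $1/(2J)$-net of the sphere, of size $e^{O(d)}$. By Hoeffding's inequality, the maximum of $|P|$ on this net is $O_P(\sqrt d)$. On each great circle, $P$ is a trigonometric polynomial of degree at most $J$. Bernstein's inequality bounds its first two derivatives by $J\|P\|_\infty$ and $J^2\|P\|_\infty$. The first bound shows that $\|P\|_\infty$ is at most twice the maximum on the net. The second then bounds the spherical Hessian:
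\begin{equation}\label{eq:hess}
\sup_z\|\nabla^2P(z)\|=O_P(\sqrt d).
\end{equation}

For a unit vector $w\perp X$ and an angle $0\le t=O(\rho)$, put $z=X\cos t+w\sin t$. Since $\rho^2\sqrt d\to0$, Taylor's theorem and~\eqref{eq:trunc} give
\begin{equation}\label{eq:lin}
F(z)=t\ip{\nabla P(X)}{w}+o_P(1),
\end{equation}
uniformly in $w$ and $t$.

\paragraph{The gradient.} Harmonics of degree $j$ have Laplace eigenvalue $j(j+d-2)$. Hence~\eqref{eq:P} gives
\[
\E_X\|\nabla P(X)\|^2=(1+o_P(1))\,sd\eta^2,\qquad\E_X\|\nabla(P-\lambda A_s)(X)\|^2=o_P(d\eta^2),
\]
where $\E_X$ averages over a uniform $X$ with clusters $2,\dots,k$ fixed. By~\eqref{eq:hess}, the function $\|\nabla P\|$ has Lipschitz constant $O_P(\sqrt d)$. The Poincar\'e inequality on the unit sphere has constant $1/(d-1)$, so this function has variance $O_P(1)$. That is negligible compared with $d\eta^2$. Consequently,
\begin{equation}\label{eq:grad}
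\|\nabla P(X)\|=(1+o_P(1))\,\eta\sqrt{sd},
\end{equation}
and the angle between $\nabla P(X)$ and $\nabla A_s(X)$ tends to zero in probability.

\paragraph{The signal from the test cluster.} Let $\Phi(x)=(\sqrt{b_j/N_j}\,Z_j(x))_{j\ge0}$ be the feature map of the kernel. Split it as $\Phi_\le+\Phi_>$ at degree $\ell$. Let $\Pi$ be the orthogonal projection onto the span of $\Phi(\mu_2),\dots,\Phi(\mu_k)$. Adding the constraint at $\mu_1$ updates the interpolator to
\begin{equation}\label{eq:loo}
\widehat f(z)=F(z)+(y_1-F(\mu_1))\,\frac{\ip{\Phi(z)}{\Pi^\perp\Phi(\mu_1)}}{\|\Pi^\perp\Phi(\mu_1)\|^2}.
\end{equation}

We claim that $\Pi^\perp\Phi(\mu_1)=\Phi_>(\mu_1)+o_P(1)$ in norm. First, the second-moment operator of $\Phi_>(\mu_1)$ has norm at most $\psi(1)/N_{\ell+1}$, and $\Pi$ is independent of $\mu_1$. So
\[
\E\|\Pi\Phi_>(\mu_1)\|^2\le k\psi(1)/N_{\ell+1}\to0.
\]
Second, the weights $\omega=Z(Z^\top Z)^{-1}Z(\mu_1)$ satisfy $\sum_i\omega_i\Phi_\le(\mu_i)=\Phi_\le(\mu_1)$. So
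\[
\|\Pi^\perp\Phi_\le(\mu_1)\|^2\le\Big\|\sum_i\omega_i\Phi_>(\mu_i)\Big\|^2=\omega^\top R\omega=O(N/k)\to0 .
\]
This proves the claim.

Finally, $\sum_{j>\ell}b_jQ_j=\psi-\sum_{j\le\ell}b_jQ_j$ converges uniformly on $[-1,1]$ to the continuous function $\psi_>$. Within angle $O(\rho)$ of $X$ we have $\ip{z}{\mu_1}=\tau+o(1)$. The fraction in~\eqref{eq:loo} is therefore $\gamma+o_P(1)$, uniformly over such $z$.

\paragraph{Classification and adversarial risk.} Combining~\eqref{eq:lin} and~\eqref{eq:loo}, with $Y=y_1$,
\[
Y\widehat f(X\cos t+w\sin t)=\gamma+tY\ip{\nabla P(X)}{w}+o_P(1),
\]
uniformly over unit vectors $w\perp X$ and angles $0\le t=O(\rho)$. At $t=0$ this gives correct classification with probability tending to one.

Put $t_*=\gamma/(\eta\sqrt{sd})$. By~\eqref{eq:grad}, the minimum of $Y\widehat f$ within angle $(1+o(1))at_*$ of $X$ is $\gamma(1-a)+o_P(1)$. At the edge of this cap, the direction $w=-Y\nabla A_s(X)/\|\nabla A_s(X)\|=v$ attains the same value up to $o_P(1)$. On the original sphere $\Sph$, the angle $t_*$ corresponds to the distance
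\[
(1+o(1))\,\frac{\gamma}{\eta\sqrt s}=(1+o(1))\,r_* .
\]
These statements hold jointly over the ensemble and the test point. The expected risks therefore tend to $0$ or $1$ as claimed, and so do the risks in probability. \qed

\end{document}
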